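# A Dichotomy Theorem for Subsumption in Depth-One Extensions of Basic CLASSIC

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper classifies the extensions of the description logic Basic CLASSIC by *local* constructors, that is, constructors defined by an $\mathcal{ALCQ}$ description of role depth at most one. For every fixed finite set of such constructors, subsumption between descriptions (without terminologies, individuals or host values) is either in polynomial time or coNP-hard, and a decidable algebraic criterion tells which. The tractable extensions include logics that are not convex, and infinitely many constructors that are tractable separately but coNP-hard in pairs. One algorithm handles all of the tractable cases. It saturates a description graph, using the dichotomy theorem for constraint satisfaction to reason within each node.

## 1. Introduction to the Choice of Constructors

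A description logic (DL) is determined by the constructors with which its descriptions are built. Its designer must choose them so that users can say what they need to, while *subsumption*, the question of whether every instance of one description is an instance of another, remains easy to decide. Basic CLASSIC is a well-known choice. It has conjunction, value restrictions, number restrictions and equalities between attribute chains, and subsumption takes polynomial time (Borgida & Patel-Schneider, 1994).

Suppose that a user wants somewhat more, as in the description

$$(\geq 2\,\mathsf{coach} \sqcup \geq 2\,\mathsf{captain}) \sqcap (\leq 1\,\mathsf{coach} \sqcup \forall \mathsf{coach}{:}\mathsf{PAID}) \sqcap (\leq 1\,\mathsf{captain} \sqcup \forall \mathsf{captain}{:}\mathsf{PAID}).$$

This does not need general disjunction. Two new constructors suffice, namely $\geq 2\,R \sqcup \geq 2\,S$ and $\leq 1\,R \sqcup \forall R{:}X$. The description implies that all coaches are paid or all captains are paid, without implying either. The resulting logic is therefore not *convex*, which is usually taken as a sign of intractability. We shall see that subsumption in it is nevertheless polynomial. It becomes coNP-hard if one also adds the similar constructor $\geq 2\,R \sqcup \forall R{:}X$.

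### 1.1 On the Limits of Tractable Subsumption

Levesque and Brachman (1987) showed that a small addition can make a DL intractable. Since then the boundary has been approached in three ways:

- One can analyze *a list of familiar constructors* and their combinations (Donini et al., 1991, 1997). A language is then maximal only with respect to the list.
- One can allow *arbitrary Boolean connectives*, together with some of the quantifiers $\forall$ and $\exists$ (Hemaspaandra et al., 2010; Meier & Schneider, 2013). This gives classifications, but does not cover constructors that mix connectives with quantification or counting.
- One can give *sufficient conditions* for tractability that apply to many constructors (Gorín & Schröder, 2014). These conditions rest on convexity.

None of these tells a designer whether an arbitrary proposed constructor is safe. We answer that question for Basic CLASSIC and all constructors of role depth at most one that are definable with Boolean connectives and qualified number restrictions. The constructors may have any number of role and concept arguments. Unless P = NP, our criterion is necessary and sufficient for tractability.

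### 1.2 Outline

Section 2 defines the constructors and states the criterion (Theorem 1). Section 3 gives the algorithm for the tractable cases. Section 4 and the appendix prove that all other cases are coNP-hard. Section 5 applies the criterion. In particular, it exhibits two tractable families of constructors that are maximal with respect to *all* local constructors.

## 2. Basic CLASSIC with Local Constructors

We use Basic CLASSIC without its host realm. Descriptions are built from concept names, $\top$ and $\bot$ by

$$C \sqcap D,\qquad \forall R{:}C,\qquad \forall A{:}C,\qquad \geq n\,R,\qquad \leq n\,R,\qquad \mathbf A = \mathbf B .$$

Here $R$ is a role, $A$ is an attribute, $\mathbf A$ and $\mathbf B$ are non-empty chains of attributes, and $n$ is written in binary. Roles denote binary relations, attributes denote total functions, and the constructors have their usual meaning. We write $C \sqsubseteq D$ if $D$ subsumes $C$. The expression $\geq n\,R.\beta$ denotes the objects having at least $n$ $R$-fillers in $\beta$.

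**Definition 1** *A* local constructor *$K(R_1,\dots,R_m;X_1,\dots,X_k)$ is a Boolean combination of the $X_i$ and of expressions $\geq n\,R_j.\beta$, where $\beta$ is a Boolean combination of the $X_i$. For a finite set $\mathcal K$ of local constructors, the logic $\mathcal L(\mathcal K)$ extends Basic* CLASSIC *by allowing each $K\in\mathcal K$ to be applied to any roles, not necessarily distinct, and any descriptions.*

The size of a description is the size of its syntax tree. Throughout, $\mathcal K$ is fixed and is taken to contain $\forall R{:}X$. We fix $t\ge 1$ at least as large as every number in the definitions of the members of $\mathcal K$, and put $T=\{0,\dots,t\}$. The *profile* $\sigma_d$ of an object $d$ maps each role to the minimum of $t$ and the number of its fillers at $d$.

### 2.1 Guarded Constructors

The first requirement for tractability is that a constructor do only two things. It may restrict the profile, and it may, depending on the profile, impose each argument in one predetermined place.

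**Definition 2** *$K$ is* guarded *if there are a relation $\varphi\subseteq T^m$ (its* constraint*) and, for each argument $X_i$, a relation $g_i\subseteq\varphi$ (its* guard*) and a* target *$\tau_i\in\{0,\dots,m\}$, with the following property. In every interpretation, an object $d$ whose profile on $R_1,\dots,R_m$ is $a$ belongs to $K$ iff $a\in\varphi$ and, for each $i$ with $a\in g_i$,*

- *if $\tau_i=0$, then $d$ belongs to $X_i$;*
- *if $\tau_i>0$, then all $R_{\tau_i}$-fillers of $d$ belong to $X_i$.*

*In the first case $g_i$ is a* self guard*. In the second it is a* filler guard*, and we require $a_{\tau_i}\ge1$ for all $a\in g_i$.*

The last requirement loses nothing, since a value restriction is vacuous when there are no fillers. For example, $\forall R{:}X$ has constraint $T$ and filler guard $\{1,\dots,t\}$. The constructor $\leq n\,R\sqcup X$ has constraint $T$ and self guard $\{r : r>n\}$. Disjunction, negation and $\exists R.X$ are not guarded. Neither is $\forall R{:}X\sqcap\forall S{:}X$, taken as a single constructor, because it sends one argument to two places.

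### 2.2 The Tractability Criterion

The other requirements concern ways of combining profiles. Operations on $T$ are applied to tuples and profiles coordinatewise. An operation of arity $p\ge2$ is *cyclic* if its value is unchanged when its arguments are rotated.

**Definition 3** *Suppose that all members of $\mathcal K$ are guarded, and let $f:T^p\to T$. An index $i$* controls *$(r_1,\dots,r_p)\in T^p$ if*

$$f(a^1,\dots,a^p)\in g\ \Longrightarrow\ a^i\in g$$

*for every filler guard $g$, with constraint $\varphi$ and target $\tau$, and all $a^1,\dots,a^p\in\varphi$ with $a^l_\tau=r_l$ for each $l$. The operation $f$ is a* blend *if:*

- **(B1)** *$f(r_1,\dots,r_p)$ always lies between the least and the greatest $r_l$, and $f$ preserves every constraint;*
- **(B2)** *for every self guard $g$, with constraint $\varphi$, and all $a^1,\dots,a^p\in\varphi$, we have $f(a^1,\dots,a^p)\in g$ iff every $a^l$ is in $g$;*
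- **(B3)** *every tuple in $T^p$ is controlled by some index.*

Informally, a blend of several profiles demands of the object itself only what all of them demand. Of the fillers of each role, it demands no more than one of them does.

**Theorem 1** *Let $\mathcal K$ be a finite set of local constructors. Subsumption in $\mathcal L(\mathcal K)$ is decidable in polynomial time if the following conditions hold:*

- **(C1)** *every member of $\mathcal K$ is guarded;*
- **(C2)** *there is a cyclic blend;*
- **(C3)** *for every filler guard $g$, with target $\tau$, and all $a,b\in g$, there is a binary blend $h$ such that $h(a,b)\in g$ and both indices control $(a_\tau,b_\tau)$.*

*Otherwise subsumption is coNP-hard, even for descriptions without attributes. It is decidable whether a given $\mathcal K$ satisfies the conditions.*

The upper bound is Theorem 2, and the lower bounds are Theorems 3, 4 and 5. Decidability is shown at the end of this section.

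### 2.3 Conditions on Profiles

We treat roles as variables ranging over $T$. A *constraint atom* or *guard atom* is a constraint or guard applied to a list of roles. Each guard atom has an associated constraint atom, and a filler guard atom has a target role.

A *nogood* is a non-empty finite set of guard atoms that are either all self guard atoms, or all filler guard atoms with the same target role. A profile satisfies a nogood if it satisfies the constraint atoms of all members and falsifies at least one member.

The *basic conditions* are the interval conditions $r\le\sigma(R)\le s$, the constraint atoms, the self guard atoms, and the nogoods. Filler guard atoms are not basic conditions. Let $\Gamma_p$ be the finite set of relations defined by basic conditions, allowing only nogoods with at most $p$ members.

**Lemma 1** *(a) A blend preserves every basic condition. (b) A $p$-ary operation that preserves $\Gamma_p$ satisfies (B1) and (B3). If it is also cyclic, then it is a blend.*

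**Proof:** For (a), only filler nogoods need comment. Let $\sigma^1,\dots,\sigma^p$ satisfy a nogood with target $R$, and let $i$ control $(\sigma^1(R),\dots,\sigma^p(R))$. A member falsified by $\sigma^i$ is also falsified by $f(\sigma^1,\dots,\sigma^p)$.

For (b), (B1) is immediate. Suppose that no index controls $(r_1,\dots,r_p)$. For each $i$ choose a filler guard $g_i$ and tuples $a^{i,1},\dots,a^{i,p}$ witnessing that $i$ does not. Apply $g_1,\dots,g_p$ to lists of roles that share their target and are otherwise disjoint. Let $\sigma^l$ give the $i$th list the values $a^{i,l}$. Then $\sigma^l$ satisfies the resulting nogood, since it falsifies the $l$th atom. But $f(\sigma^1,\dots,\sigma^p)$ makes all the atoms true, a contradiction.

The same argument, with disjoint lists, gives an index $j$ such that $f(a^1,\dots,a^p)\in g$ implies $a^j\in g$, for all self guards $g$ and all tuples in their constraints. If $f$ is cyclic, every index has this property. Since $f$ also preserves the self guards, (B2) follows. ∎

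We use the following form of the dichotomy theorem for constraint satisfaction.

**Fact 1** (Bulatov et al., 2005; Barto & Kozik, 2012; Bulatov, 2017; Zhuk, 2020) *Let $\Gamma$ be a finite set of relations on $T$ containing all unary singletons, and let $p>|T|$ be prime. If some cyclic operation preserves $\Gamma$, then one of arity $p$ does, and $\mathrm{CSP}(\Gamma)$ is in polynomial time. Otherwise $\mathrm{CSP}(\Gamma)$ is NP-complete.*

By Lemma 1 and Fact 1, (C2) need only be checked for the least prime arity above $t+1$. Condition (C3) is a finite check. For (C1) there are finitely many candidate constraints and guards. Each can be compared with $K$ on the objects having at most $t$ fillers of each Boolean type for each role. Thus the criterion is decidable.

## 3. A Subsumption Algorithm for the Tractable Cases

In this section we assume (C1)–(C3), and $f$ is a cyclic blend of arity $p$. We first reduce subsumption to satisfiability, and then show how to reason about the profile of one object. Finally we combine such reasoning in a description graph.

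### 3.1 Translating Subsumption to Satisfiability

Replacing each concept name $Z$ by $\geq1\,R_Z$, for a new role $R_Z$, does not affect subsumption. We therefore assume that there are no concept names.

For the purposes of the algorithm, a guard atom may be used as a description, called a *test*. It denotes the objects whose profile satisfies it. The set $\mathrm{Ref}(D)$ of ways of refuting $D$ is defined as follows:

1. $\mathrm{Ref}(\top)=\mathrm{Ref}(\geq0\,R)=\emptyset$ and $\mathrm{Ref}(\bot)=\{\top\}$.
2. $\mathrm{Ref}(\geq n{+}1\,R)=\{\leq n\,R\}$ and $\mathrm{Ref}(\leq n\,R)=\{\geq n{+}1\,R\}$.
3. $\mathrm{Ref}(D_1\sqcap D_2)=\mathrm{Ref}(D_1)\cup\mathrm{Ref}(D_2)$.
4. $\mathrm{Ref}(\forall A{:}D)=\{\forall A{:}P : P\in\mathrm{Ref}(D)\}$.
5. $\mathrm{Ref}(\mathbf A=\mathbf B)=\{\forall\mathbf A{:}{\geq}1\,U\sqcap\forall\mathbf B{:}{\leq}0\,U\}$, where $U$ is a new role.
6. $\mathrm{Ref}(K(\bar R;D_1,\dots,D_k))$ contains, for each tuple outside the constraint, number restrictions saying that this tuple is the profile on $\bar R$. For each argument $D_i$, with guard atom $\gamma$, and each $P\in\mathrm{Ref}(D_i)$, it also contains $\gamma\sqcap P$ if $\gamma$ is a self guard atom, and $\gamma\sqcap\forall R{:}P$ if $\gamma$ has target $R$.

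The set $\mathrm{Ref}(D)$ can be computed in polynomial time.

**Lemma 2** *$C\not\sqsubseteq D$ iff $C\sqcap P$ is satisfiable for some $P\in\mathrm{Ref}(D)$.*

**Proof:** By induction, every $P\in\mathrm{Ref}(D)$ is disjoint from $D$. This uses the fact that a true filler guard atom guarantees a filler.

Conversely, let $d$ be in $C$ but not in $D$, in an interpretation with domain $\Delta$. Tracing the failure of $D$ gives some $P\in\mathrm{Ref}(D)$ and a walk from $d$ along attributes and roles. Each test and number restriction of $P$ holds at the corresponding point of the walk. (If the failure ends in an equality, first interpret $U$ so that only the end of $\mathbf A$ has a filler.) Suppose that the $l$th role step of the walk goes from $e_l$ to $d_l$ along $R_l$, for $1\le l\le s$.

Form a new interpretation on $\Delta\times\{0,\dots,s\}\times\Delta$. Attributes and roles act on the first coordinate and leave the others fixed, with one exception. The $R_l$-fillers of $(e_l,l-1,c)$ are the triples $(d_l,l,e')$, where $e'$ ranges over the $R_l$-fillers of $e_l$.

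The first projection preserves numbers of fillers, commutes with attributes, and maps fillers to fillers. Also $(e,l,c)$ satisfies the same equalities as $e$. Since all constructors are guarded, induction shows that $(e,l,c)$ satisfies every description that $e$ does. So $(d,0,d)$ is in $C$. It is in $P$ because, at each role step, all fillers are now copies of the one on the walk. ∎

### 3.2 Reasoning about a Single Object

In a logic that is not convex, one cannot minimize the demands on all roles at once. We show that one can still find a profile whose demands on each role are least *given the count of that role*.

Recall that a non-empty subalgebra $A'$ of an algebra $A$ is *absorbing* if some term operation takes a value in $A'$ whenever all but one of its arguments are in $A'$.

**Fact 2** (Barto & Kozik, 2012, Theorem 2.3) *Let $A_1$ and $A_2$ be finite algebras whose only operation is $p$-ary, idempotent and cyclic, and which have no proper absorbing subalgebras. Let $Q$ be a subalgebra of $A_1\times A_2$ that projects onto both factors and is connected as a bipartite graph. Then $Q=A_1\times A_2$.*

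**Lemma 3** *Let $(B,f)$ be a finite non-empty algebra with $f$ idempotent and cyclic. For $1\le i\le n$, let $\theta_i$ be a congruence and let $M_i\subseteq B$ meet every $\theta_i$-class. Suppose that $f(b_1,\dots,b_p)\in M_i$ whenever $b_1,\dots,b_p$ lie in one $\theta_i$-class and at least one of them is in $M_i$. Then $\bigcap_i M_i\neq\emptyset$.*

**Proof:** Call a non-empty subalgebra $A$ *good* if, for each $i$, every $\theta_i$-class that meets $A$ meets $A\cap M_i$. The algebra $B$ is good. Let $A$ be a minimal good subalgebra, and restrict the congruences to $A$. If $|A|=1$ we are done, so suppose otherwise.

First, $A$ has no proper absorbing subalgebra. Suppose that $A'$ absorbs $A$ by some term. Given $a\in A'$ and $i$, choose $b\in A\cap M_i$ in the $\theta_i$-class of $a$. Substitute $b$ for one variable occurring in the term, and $a$ for the others. The value lies in $A'$ by absorption, in the class of $a$ by idempotence, and in $M_i$ by induction on the term. So $A'$ is good, and $A'=A$. Preimages of absorbing subalgebras are absorbing, so no quotient of $A$ has a proper absorbing subalgebra either.

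Now let $\mu$ be a maximal proper congruence of $A$, and let $A'$ be one of its classes. This is a proper subalgebra. We obtain a contradiction by showing that it is good. Fix $i$. If $\theta_i\subseteq\mu$, the requirement for $i$ is inherited from $A$.

Otherwise $\theta_i\vee\mu$ is the full congruence, so the image of $A$ in $A/\theta_i\times A/\mu$ is connected. By Fact 2, every $\theta_i$-class $J$ of $A$ maps onto $A/\mu$. The image of $J\cap M_i$ in $A/\mu$ is non-empty. It contains every value of $f$ that has an argument in it, since the other arguments can be lifted to $J$. It is thus an absorbing subalgebra, and hence all of $A/\mu$. In particular $J\cap M_i$ meets $A'$. ∎

Given a finite collection of guard atoms, let $\mathrm{act}_0(\sigma)$ be the set of its self guard atoms that are true under $\sigma$. Let $\mathrm{act}_R(\sigma)$ be the set of its true atoms with target $R$.

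**Lemma 4** *Let $B$ be a non-empty $f$-closed set of profiles on finitely many roles, all satisfying the constraint atoms of the collection. Then there is $\sigma\in B$ such that, for all $\sigma'\in B$,*

- *$\mathrm{act}_0(\sigma)\subseteq\mathrm{act}_0(\sigma')$, and*
- *$\mathrm{act}_R(\sigma)\subseteq\mathrm{act}_R(\sigma')$ for every role $R$ with $\sigma'(R)=\sigma(R)$.*

**Proof:** Since $f$ is cyclic, a constant tuple is controlled by every index. So if $\sigma^1,\dots,\sigma^p\in B$ agree on $R$, then

$$\mathrm{act}_R(f(\sigma^1,\dots,\sigma^p))\subseteq\textstyle\bigcap_l\mathrm{act}_R(\sigma^l).$$

Let $\theta_R$ be agreement on $R$. The inclusion shows that $\mathrm{act}_R$ attains a least value on each $\theta_R$-class. It also shows that the set $M_R$ of profiles attaining these values satisfies the hypothesis of Lemma 3. By (B2), the same holds for $\mathrm{act}_0$ and the full congruence. Now apply Lemma 3. ∎

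Nogoods of unbounded size do not form a finite constraint language, so Fact 1 does not apply to them directly.

**Lemma 5** *It can be decided in polynomial time whether a set of interval conditions, constraint atoms, self guard atoms and filler nogoods has a solution.*

**Proof:** Take the members of the nogoods as the collection. Keep an $f$-closed set $T_R\subseteq T$ for each role, initially $T$. Let $B$ be the set of profiles that have $\sigma(R)\in T_R$ for all $R$, satisfy the conditions other than nogoods, and satisfy the constraint atoms of the collection. This set is defined in a fixed finite language preserved by $f$. By Fact 1 we can test whether it has a member with given values on given roles.

For each $R$ and $r$ we can thus test whether $\{\sigma\in B:\sigma(R)=r\}$ is empty. If it is not, Lemma 4 shows that $\mathrm{act}_R$ has a least value on it. We compute this value by testing which atoms can be falsified.

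Replace $T_R$ by the set of those $r$ for which the least value exists and includes no nogood. This set is the projection onto $R$ of the members of $B$ that satisfy all nogoods with target $R$. So it is $f$-closed by Lemma 1, and no solution is lost. Repeat until nothing changes, which takes at most $t+1$ changes per role.

If $B$ is now empty, there is no solution. Otherwise the profile given by Lemma 4 satisfies every nogood. ∎

### 3.3 Description Graphs

Fix a description $E=C\sqcap P$ as in Lemma 2, with $N$ occurrences of subdescriptions. Profiles are now restricted to the roles of $E$.

The demands on the fillers of a role depend on its count, so a node needs several restriction graphs for one role. Allowing this at every level would produce a graph of exponential size. We therefore single out at each level a *heavy* role, which gets only one restriction graph. Condition (C3) will show that one is enough.

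An argument of a member of $\mathcal K$ is a *self argument* or a *filler argument*, according to its guard. The *role word* of an occurrence $o$ lists the targets of the filler arguments that contain or equal $o$, outermost first. Let $\rho^*$ be the word formed by the role steps of $P$.

The *weight* of a word $\rho$ is the number of occurrences whose role word begins with $\rho$, plus $N$ if $\rho$ is a prefix of $\rho^*$. A role $R$ is *heavy at* $\rho$ if $\rho R$ has more than half the weight of $\rho$, and *light* otherwise. Three properties follow directly:

- At most one role is heavy at $\rho$.
- The role word of any occurrence has at most $\log_2 2N$ light steps.
- At most one filler test has role word $\rho$, and its target $R$ is heavy at $\rho$. Indeed, $\rho R$ is a prefix of $\rho^*$ and so has weight greater than $N$.

The *pivots* at $\rho$ are the heavy role and the roles of that filler test, where these exist. There are at most $m$ pivots, where $m$ is the largest number of role arguments in $\mathcal K$.

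The heavy role $H$ has the single *label* $H$, and a profile $\sigma$ *fits* this label if $\sigma(H)\ge1$. A light role $S$ has a label $(S,\alpha)$ for each assignment $\alpha$ of values to $S$ and the pivots with $\alpha(S)\ge1$. A profile fits this label if it extends $\alpha$. Each role has at most $L=(t+1)^{m+1}$ labels.

**Definition 4** *A* description graph *for the word $\rho$ consists of nodes, a root node,* a-edges *between nodes labelled with attributes, and an* input*, which is a set of occurrences carried by the root. Each node* carries *a set of occurrences with role word $\rho$, and has a set of nogoods and a set of* r-edges*. An r-edge has a label, belonging to some role $R$, and leads to a nested description graph for $\rho R$. No two edges from a node have the same label.*

*An object is in the* extension *of the graph if there is a map $\Upsilon$ from nodes to objects that sends the root to it, respects the a-edges, and has two further properties at each node $x$. First, $\Upsilon(x)$ satisfies all occurrences carried by $x$. Second, if the profile of $\Upsilon(x)$ fits the label of an r-edge of $x$ for $R$, then all $R$-fillers of $\Upsilon(x)$ are in the extension of the nested graph.*

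The *arguments at* $x$ are the arguments of the occurrences of members of $\mathcal K$ carried by $x$. We identify each with its guard atom. Thus $\mathrm{act}_0(\sigma)$, $\mathrm{act}_R(\sigma)$ and the nogoods of $x$ are sets of arguments at $x$.

Let $\mathrm{Sol}(x)$ be empty if $x$ carries $\bot$. Otherwise let it be the set of profiles $\sigma$ such that:

- for each $R$, $\sigma(R)=\min(n,t)$ for some integer $n\ge0$ allowed by the number restrictions on $R$ carried by $x$;
- $\sigma$ satisfies the constraint atoms of the constructors carried by $x$, the tests carried by $x$, and the nogoods of $x$.

Apart from at most one filler test, these are basic conditions. A graph is *incoherent* if $\mathrm{Sol}(x)=\emptyset$ for one of its own nodes, not counting the nodes of nested graphs.

### 3.4 Canonical Description Graphs

Two nodes are *merged* by uniting their occurrences, nogoods and edges. If this gives two a-edges with the same source and label, their ends are merged. If it gives two r-edges with the same label, they are replaced by one. Its graph is the disjoint union of their two graphs, with the roots merged and the inputs united.

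The *canonical graph* of $E$ is obtained from a single node carrying $E$, with input $\{E\}$. The following rules are applied at any node $x$, at any depth, for as long as they change something.

1. If $x$ carries $C_1\sqcap C_2$, add $C_1$ and $C_2$ to $x$.
2. If $x$ carries $\forall A{:}C'$, add $C'$ to the $A$-successor of $x$, creating it if necessary.
3. If $x$ carries $\mathbf A=\mathbf B$, create any missing a-edges on the two paths from $x$, and merge the ends of the paths.
4. If a self argument at $x$ is in $\mathrm{act}_0(\sigma)$ for all $\sigma\in\mathrm{Sol}(x)$, add it to $x$.
5. Let $\ell$ be a label for $R$. If an argument at $x$ with target $R$ is in $\mathrm{act}_R(\sigma)$ for all $\sigma\in\mathrm{Sol}(x)$ that fit $\ell$, add it to the input and the root of the graph on the $\ell$-edge of $x$. The edge and a one-node graph are created if necessary.
6. If the graph on an r-edge of $x$ is incoherent, and its input includes no nogood of $x$, record its current input as a nogood of $x$.

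**Algorithm 1 (Subsumption Algorithm)** *Answer that $C\sqsubseteq D$ iff, for every $P\in\mathrm{Ref}(D)$, the canonical graph of $C\sqcap P$ is incoherent.*

### 3.5 Correctness and Cost of the Subsumption Algorithm

**Lemma 6** *The following hold throughout the construction.*

- *(a) If $\sigma\in\mathrm{Sol}(x)$ fits the label of an r-edge of $x$ for $R$, then the input of that edge's graph is included in $\mathrm{act}_R(\sigma)$.*
- *(b) The descriptions in a recorded nogood have no common instance.*
- *(c) An object satisfying the input of a graph is in the extension of that graph.*

*Consequently the input of an incoherent graph is unsatisfiable.*

**Proof:** Rule 5 respects (a). The other steps only shrink $\mathrm{Sol}(x)$ and add arguments. The solutions of a merged node are solutions of both original nodes, so uniting inputs also respects (a).

We prove (b) and (c) together, by induction on the steps. Under (b), the profile of $\Upsilon(x)$ is in $\mathrm{Sol}(x)$ for any map $\Upsilon$ as in Definition 4. Indeed, if all atoms of a nogood were true, then $\Upsilon(x)$ would have a filler satisfying all its members. So an incoherent graph has empty extension, and by (c) its input is unsatisfiable. Hence rule 6 preserves (b).

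Rules 1–5 leave unchanged the extension of the graph containing $x$, and therefore those of all enclosing graphs. For rules 2 and 3 this is because attributes are total functions. For rules 4 and 5 it is because the profile of $\Upsilon(x)$ is in $\mathrm{Sol}(x)$. Rule 5 intersects the extension of a nested graph with the description added to its input. Merging two nested graphs intersects their extensions and unites their inputs. So (c) is preserved. ∎

For completeness we must choose a profile at each node whose demands have all been examined.

**Lemma 7** *Let $x$ be a node, at any depth of the canonical graph, with $\mathrm{Sol}(x)\ne\emptyset$. Then there is $\sigma_x\in\mathrm{Sol}(x)$ such that $x$ carries all of $\mathrm{act}_0(\sigma_x)$, and each non-empty $\mathrm{act}_R(\sigma_x)$ is the input of a graph on an r-edge of $x$ that is not incoherent.*

**Proof:** Let $\mathrm{Sol}^+$ be the set of $\sigma\in\mathrm{Sol}(x)$ with $\sigma(H)\ge1$, where $H$ is the heavy role. If there is no heavy role, let it be empty.

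Given $\sigma,\sigma'\in\mathrm{Sol}^+$, apply (C3) to their values on the filler test carried by $x$. If there is no such test, use the guard of $\forall H{:}X$ instead. This gives a binary blend $h$. By Lemma 1 and the choice of $h$, the profile $h(\sigma,\sigma')$ is in $\mathrm{Sol}^+$. Its set $\mathrm{act}_0$ is included in those of $\sigma$ and $\sigma'$, by (B2). So is its set $\mathrm{act}_H$, since both indices control $(\sigma(H),\sigma'(H))$. Thus, if $\mathrm{Sol}^+$ is non-empty, it has a member $\sigma^+$ at which both sets are least within $\mathrm{Sol}^+$.

If $x$ carries a filler test, then $\mathrm{Sol}(x)=\mathrm{Sol}^+$, and we put $\sigma^*=\sigma^+$. Otherwise $\mathrm{Sol}(x)$ is $f$-closed, and has a member $\sigma^0$ with least $\mathrm{act}_0$. Put $\sigma^*=\sigma^+$ if $\sigma^0\in\mathrm{Sol}^+$, and $\sigma^*=\sigma^0$ if not. In every case $\mathrm{act}_0(\sigma^*)$ is least within $\mathrm{Sol}(x)$. If $\sigma^*\in\mathrm{Sol}^+$, then $\mathrm{act}_H(\sigma^*)$ is least within $\mathrm{Sol}^+$.

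Let $B$ consist of the members of $\mathrm{Sol}(x)$ that agree with $\sigma^*$ on the pivots. The filler test mentions only pivots, so $B$ is $f$-closed. Let $\sigma_x\in B$ be given by Lemma 4. Then:

- $\mathrm{act}_0(\sigma_x)\subseteq\mathrm{act}_0(\sigma^*)$, so rule 4 has added all its members to $x$.
- $\mathrm{act}_H(\sigma_x)\subseteq\mathrm{act}_H(\sigma^*)$. If this set is non-empty, then $\sigma^*\in\mathrm{Sol}^+$, and rule 5 has added all its members to the input on the $H$-edge.
- For a light role $S$ with $\mathrm{act}_S(\sigma_x)\neq\emptyset$, take the label for $S$ that $\sigma_x$ fits. The solutions fitting it are exactly the members of $B$ that agree with $\sigma_x$ on $S$. So rule 5 has added all of $\mathrm{act}_S(\sigma_x)$ to the input on that edge.

In the last two cases the input equals the set in question, by Lemma 6(a). If its graph were incoherent, rule 6 would have ensured that the input includes a nogood of $x$. This would contradict $\sigma_x\in\mathrm{Sol}(x)$. ∎

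**Theorem 2** *Under (C1)–(C3), Algorithm 1 is correct and runs in polynomial time.*

**Proof:** We begin with the cost. The *path* of an occurrence is the sequence of attributes and target roles passed in descending to it from $E$. An *address* of the occurrence is obtained by replacing each role in its path by one of the labels of that role. Only light steps offer a choice. So the number of pairs $(w,o)$ in which $w$ is an address of $o$ is at most

$$N\cdot L^{\log_2 2N}=N\,(2N)^{\log_2 L}.$$

Call $(w,o)$ *realized* if $w$ leads from the outermost root to a node carrying $o$. Merges preserve paths, so a realized pair stays realized. By induction on the steps, whenever a node carries $o$, some address of $o$ leads to that node.

Each application of rule 1, 2, 4 or 5 therefore realizes a new pair. Rule 3 is applied at most once for each pair, and rule 6 at most once for each r-edge created. Each application creates at most $|E|$ nodes, and each merge removes one. So there are polynomially many steps. To see whether a rule applies, we ask whether $\mathrm{Sol}(x)$ has a member with given values on a bounded number of roles. After enumerating the values of the pivots, this is decided by Lemma 5.

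For correctness, by Lemmas 2 and 6 it remains to show that $E$ is satisfiable if its canonical graph is not incoherent. We show, by induction on nesting, that every graph in it that is not incoherent has a model in which each node satisfies the occurrences it carries.

Take the nodes as objects and the a-edges as attribute values. Send all missing attribute values to one additional object. For each node $x$ and role $R$, choose $n$ allowed by the number restrictions at $x$ with $\min(n,t)=\sigma_x(R)$, and give $x$ exactly $n$ new $R$-fillers. If $\mathrm{act}_R(\sigma_x)$ is non-empty, these are the roots of disjoint copies of the model of the nested graph given by Lemma 7. Otherwise they are arbitrary.

Now use induction on occurrences. Number restrictions, tests and constraint atoms hold by the choice of $\sigma_x$ and $n$. Conjunctions, attribute restrictions and equalities hold by rules 1–3. An argument whose guard is true holds at its target by Lemma 7. In particular, the outermost root satisfies $E$. ∎

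## 4. Intractable Sets of Guarded Constructors

We now assume (C1), and show that (C2) and (C3) are both needed.

Let $\gamma$ be a guard atom coming from the $i$th argument of $K$. Write $[\gamma]X$ for $K$ applied to the roles of $\gamma$, with $X$ in the $i$th place and $\top$ in the others. On objects satisfying the constraint atom, $[\gamma]X$ means $\gamma\to X$ for a self guard, and $\gamma\to\forall R{:}X$ for a guard with target $R$. We write $\forall R^i$ for $i$ nested value restrictions.

**Lemma 8** *Let $\Phi$ be a finite set of basic conditions on a set $V$ of roles, containing the constraint atom of each guard atom that it mentions. One can compute in polynomial time a description $C_\Phi$ and an expression $D_\Phi[X]$, with one occurrence of $X$, such that:*

- *(a) an instance $d$ of $C_\Phi$ lies outside $D_\Phi[X]$ iff $\sigma_d$ satisfies $\Phi$ and $d\notin X$;*
- *(b) in a tree over the roles $V$, all objects whose profiles satisfy $\Phi$ can be made instances of $C_\Phi$, by attaching chains of auxiliary roles to their fillers.*

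**Proof:** Let $D_\Phi[X]=[\gamma_1]\cdots[\gamma_s]X$, where the $\gamma_i$ are the self guard atoms in $\Phi$. Each other condition becomes a conjunct of $C_\Phi$. Intervals become number restrictions, and constraint atoms become $K(\bar R;\top,\dots,\top)$. A self nogood $\{\gamma_1,\dots,\gamma_w\}$ becomes $[\gamma_1]\cdots[\gamma_w]\bot$.

A filler nogood $\{\gamma_1,\dots,\gamma_w\}$ gets its own auxiliary role $U$. It becomes $[\gamma_1]Y_1\sqcap\dots\sqcap[\gamma_w]Y_w$, where

$$Y_i=\forall U^{i-1}{:}{\geq}1\,U\ \sqcap\ \forall U^{w}{:}\bot .$$

The $Y_i$ have no common instance, so this conjunct implies the nogood. This gives (a). For (b), if an object falsifies $\gamma_i$, attach a $U$-chain of length $i-1$ to each of its fillers for the target. These fillers then satisfy every $Y_j$ with $j\ne i$. ∎

**Theorem 3** *If (C1) holds and (C2) fails, then subsumption is coNP-hard.*

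**Proof:** Let $p>t+1$ be prime. By Lemma 1, no cyclic operation of arity $p$ preserves $\Gamma_p$. So $\mathrm{CSP}(\Gamma_p)$ is NP-complete, by Fact 1. An instance is a set $\Phi$ of basic conditions, to which we may add the constraint atoms that it implies. By Lemma 8, $\Phi$ has a solution iff $C_\Phi\not\sqsubseteq D_\Phi[\bot]$. ∎

A failure of (C3) gives a choice at one object between two sets of demands on the same fillers. Repeating that choice along a chain encodes a truth assignment.

**Theorem 4** *If (C1) holds and (C3) fails, then subsumption is coNP-hard.*

**Proof:** Let (C3) fail for $g$, $\tau$, $a$ and $b$. Use the elements of $V=T^2$ as role names. A profile on $V$ is then a binary operation, and the projections $\pi_1$ and $\pi_2$ are two profiles. Let $\Phi$ consist of all conditions from $\Gamma_2$ on $V$ that both projections satisfy. The solutions of $\Phi$ are exactly the binary operations preserving $\Gamma_2$.

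Let $\gamma^*$ be $g$ applied to the roles $(a_1,b_1),(a_2,b_2),\dots$. Its target is $R=(a_\tau,b_\tau)$, and both projections satisfy it. For $j=1,2$, let $\mathcal G_j$ be the set of guard atoms on $V$ that are self guard atoms or have target $R$, whose constraint atom is in $\Phi$, and which are false under $\pi_j$.

*Every solution $h$ of $\Phi$ that satisfies $\gamma^*$ satisfies some member of $\mathcal G_1\cup\mathcal G_2$.* To see this, note that $h$ satisfies (B1) and (B3) by Lemma 1, and that it preserves the self guards. If it falsified all of $\mathcal G_1\cup\mathcal G_2$, it would satisfy (B2), and both indices would control $(a_\tau,b_\tau)$. Since $h(a,b)\in g$, this would contradict the failure of (C3).

Let $O_jX$ be the conjunction of $[\gamma]X$ for the filler guard atoms $\gamma\in\mathcal G_j$, and of $[\gamma]\forall R{:}X$ for the self guard atoms $\gamma\in\mathcal G_j$. Let $WX=D_\Phi[\,[\gamma^*]X\,]$.

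Take a 3CNF formula on $x_1,\dots,x_n$ in which no clause repeats a variable. For a clause $c$, let $O_{c,i}$ be $O_1$ if $x_i$ occurs positively, $O_2$ if it occurs negatively, and $\forall R$ if it does not occur. Put

$$C=\bigsqcap_{i<n}\forall R^i{:}C_\Phi\ \sqcap\ \bigsqcap_c O_{c,1}\cdots O_{c,n}\bot,\qquad D=W^n\bot .$$

These have polynomial size, since at most three operators in each clause copy their argument. We claim that the formula is satisfiable iff $C\not\sqsubseteq D$.

Let $d_0$ be in $C$ but not in $D$. By Lemma 8(a), there is an $R$-chain $d_0,\dots,d_n$ in which the profiles of $d_0,\dots,d_{n-1}$ satisfy $\Phi$ and $\gamma^*$. Make $x_i$ false if $d_{i-1}$ satisfies a member of $\mathcal G_1$. Otherwise make it true, in which case $d_{i-1}$ satisfies a member of $\mathcal G_2$. If a clause $c$ were false, each $O_{c,i}$ would pass its argument from $d_{i-1}$ to $d_i$, giving $d_n\in\bot$. So the assignment satisfies the formula.

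Conversely, take a satisfying assignment. Build a tree in which the $R$-descendants of the root at depth $i-1$ have profile $\pi_1$ if $x_i$ is true, and $\pi_2$ if it is false. Attach chains as in Lemma 8(b). The root is outside $D$. If the literal on $x_i$ satisfies $c$, then all guards in $O_{c,i}$ are false at depth $i-1$. So $O_{c,i}X$ holds there for every $X$, and the conjunct for $c$ holds at the root. Thus the root is in $C$. ∎

## 5. Some Tractable and Maximal Extensions

Call a finite set of constructors *tractable* if adding it to Basic CLASSIC gives polynomial-time subsumption. We first return to the example of the introduction.

**Corollary 1** *Any finite set of constructors, each of which is of the form $\leq n\,R\sqcup\forall R{:}X$ or is a disjunction of two unqualified number restrictions, is tractable. The two constructors $\leq1\,R\sqcup\forall R{:}X$ and $\geq2\,R\sqcup\forall R{:}X$ together make subsumption coNP-hard.*

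**Proof:** Let $f$ be the median of three. It preserves a disjunction of two number restrictions, because two of any three solutions satisfy the same disjunct. There are no self guards. Every filler guard is an upward-closed condition on its target alone, so an index holding the median is a controlling index. For (C3), take the projection onto the index with the smaller value.

In the second case take $t=2$, so that the new guards are $\{2\}$ and $\{1\}$. For any blend $h$, the value $h(1,2)$ lies in one of them. Hence the two indices cannot both control $(1,2)$, and (C3) fails for the guard of $\forall R{:}X$. ∎

In the next two results the only filler guard of the tractable sets is that of $\forall R{:}X$, and all their constraints are trivial. In this situation, a commutative binary operation that always returns one of its arguments and satisfies (B2) witnesses both (C2) and (C3).

**Corollary 2** *Let $K_n(R;X)$ say that $R$ has exactly $n$ fillers or $X$ holds. Each $K_n$ alone is tractable. Any two of them together make subsumption coNP-hard.*

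**Proof:** For $K_n$, (B2) says that $f$ has the value $n$ iff one of its arguments is $n$. The operation that returns $n$ in that case, and the minimum otherwise, meets this condition. No operation of arity at least two meets it for two values of $n$. ∎

So, unless P = NP, no finite list of tractable languages covers all tractable choices of constructors. Maximal choices do exist.

**Corollary 3** *Let $\mathcal H$ be the family of all constructors $\leq n\,R\sqcup X$, or else the family of all constructors $\geq n\,R\sqcup X$. Every finite subset of $\mathcal H$ is tractable. Every local constructor $K$ either can be defined from Basic* CLASSIC *and $\mathcal H$, or makes subsumption coNP-hard when added together with finitely many members of $\mathcal H$.*

**Proof:** Consider the first family. The minimum satisfies (B2), which gives tractability.

Choose $t$ for $K$, and add the members of $\mathcal H$ with $n<t$. Suppose that (C1)–(C3) hold. By (B2), every blend is the minimum. For any tuple $b$, nested members of $\mathcal H$ express "if the profile is at least $b$, then $X$".

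A non-empty guard $g$ of $K$ is closed under minimum, by (B2) or (C3). Let $c$ be its least member. If $a\in\varphi$ and $a\ge c$, then $\min(a,c)\in g$, and so $a\in g$. For a self guard this follows from (B2). For a filler guard it holds because both indices control $(a_\tau,c_\tau)$, by (C3) for $\forall R{:}X$. Thus, within $\varphi$, the guard says that the profile is at least $c$.

It remains to define $\varphi$, which is closed under minimum. Let $b\notin\varphi$. If no member of $\varphi$ is at least $b$, exclude $b$ by "if the profile is at least $b$, then $\bot$". Otherwise let $c$ be the least such member, choose $j$ with $c_j>b_j$, and use "if the profile is at least $b$, then $\geq c_j\,R_j$". These implications together define $\varphi$.

For the second family, reverse the order. The argument for a filler guard then applies to the tuples with $a_\tau\ge1$. On the others, the value restriction is vacuous. ∎

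## 6. Summary, Related Work, and Conclusions

We have shown that every finite set of local constructors leaves subsumption in Basic CLASSIC polynomial or makes it coNP-hard, and that the two cases can be told apart effectively. Hardness has three sources. A constructor may be unguarded, the conditions on one profile may form a hard constraint problem, or a choice of profiles may be repeated along a role chain. Failure of convexity is not in itself a source of hardness.

Description graphs, their semantics and the merge operations come from Borgida and Patel-Schneider (1994). Donini et al. (1991) asked for an optimal trade-off between expressiveness and tractability, and studied it for the constructors then in use. Many particular unguarded constructors were already known to be intractable (Levesque & Brachman, 1987; Nebel, 1988; Donini et al., 1997). The hardness caused by copying an argument is closely related to Nebel's (1990) result on definitions.

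Classifications by Boolean connectives are due to Hemaspaandra et al. (2010), Meier and Schneider (2013) and Meier (2012). Bezhanishvili et al. (2026) survey these alongside fragments generated by arbitrary modal formulas. They observe that results in the latter setting, to which ours is closest, have tended to be negative or restricted in scope. Convexity is central to the work of Baader et al. (2005) and of Gorín and Schröder (2014). Lutz and Wolter (2017) connect DLs with constraint satisfaction for a different problem, the data complexity of queries under a fixed terminology.

Several of our tools are borrowed. The set $\Phi$ in Theorem 4 is the indicator problem of Jeavons et al. (1997). The definition of $\varphi$ in Corollary 3 follows Jeavons and Cooper (1995). Heavy paths are due to Sleator and Tarjan (1983), and the recording of nogoods to Stallman and Sussman (1977). Lemma 3 uses the absorption method of Barto and Kozik (2012).

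The degree of our polynomial depends on $\mathcal K$, and we have not determined the exact complexity of the hard cases. The classification does not cover individuals, host values or terminologies. Nor does it cover constructors that have greater role depth, mention attributes, or test whether different roles share a filler.

## A. Intractability of Reasoning with Unguarded Constructors

Let $K(R_1,\dots,R_m;X_1,\dots,X_k)\in\mathcal K$, applied to distinct roles. Fix $\mathbf n\in\mathbb N^m$, and consider an object with exactly $n_j$ fillers for each $R_j$. Its *positions* are the object itself (group $0$) and its $R_j$-fillers (group $j$), counted separately for each $j$. Membership in $K$ is a Boolean function $F_{\mathbf n}$ of the $q=k(1+\sum_j n_j)$ bits that say which arguments hold at which positions.

We first make these bits independent. Take new roles $S_1,\dots,S_k$. Let $\mathsf{SHAPE}$ be the Basic CLASSIC description saying that the counts are $\mathbf n$, and that every position has exactly one filler for each $S_i$. Call these $q$ fillers the *children* of the object. They need not be distinct. Put

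$$\Diamond X=K(\bar R;\forall S_1{:}X,\dots,\forall S_k{:}X).$$

On instances of $\mathsf{SHAPE}$, this applies $F_{\mathbf n}$ to the truth values of $X$ at the children. Let $\Box X$ be the Basic CLASSIC description saying that all children are in $X$, and let $\mathsf{SHAPE}_d=\bigsqcap_{i<d}\Box^i\,\mathsf{SHAPE}$. This description has size $2^{O(d)}$. It has a tree model, in which concept names can be assigned freely to all descendants.

**Fact 3** (Dinur et al., 2005) *For every constant $c\ge2$, it is NP-hard to distinguish 2-colourable 3-uniform hypergraphs from those that are not $c$-colourable. A colouring is proper if no edge is monochromatic.*

**Lemma 9** *If some $F=F_{\mathbf n}$ is not monotone, then subsumption is coNP-hard.*

**Proof:** Choose bit vectors $u<v$, differing only in bit $j$, with $F(u)=1$ and $F(v)=0$. Given a hypergraph, take a concept name $Z$, and concept names $P_x$ and $Q_x$ for each vertex $x$. Put $Y_{xy}=\Diamond(P_x\sqcap Q_y)$, and put $Y_e=\bigsqcap_{x,y\in e}Y_{xy}$ for each edge $e$. Let

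$$C=\mathsf{SHAPE}_2\ \sqcap\ \Box\bigsqcap_x Y_{xx}\ \sqcap\ \bigsqcap_e\Diamond(Z\sqcap Y_e),\qquad D=\Diamond Z .$$

Suppose that the hypergraph is 2-coloured. In the tree model, give $Z$ the pattern $v$ on the children of the root. Below child $j$, give $(P_x,Q_x)$ the patterns $(v,u)$ or $(u,v)$, according to the colour of $x$. Below every other child, use $(v,u)$ for all vertices.

Each $Y_{xx}$ then holds at all children, and each $Y_e$ holds at all children other than $j$. At child $j$ it fails, because for some $x,y\in e$ the pattern of $P_x\sqcap Q_y$ is $v$. So $Z\sqcap Y_e$ has pattern $u$, and the root is in $C$ but not in $D$.

Conversely, take any object in $C$ but not in $D$. Colour $x$ by the truth values of $P_x$ and $Q_x$ at the $q^2$ grandchildren. If an edge $e$ were monochromatic, then for $x,y\in e$ the descriptions $Y_{xy}$ and $Y_{xx}$ would agree on the children. So $Y_e$ would hold at all children, and $\Diamond(Z\sqcap Y_e)$ would give $\Diamond Z$. Hence the hypergraph is $4^{q^2}$-colourable, and Fact 3 applies. ∎

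For monotone $F$, call a set of bits *blocking* if $F$ is $0$ when exactly those bits are $0$.

**Lemma 10** *If some $F=F_{\mathbf n}$ is monotone and has a minimal blocking set with at least two elements, then subsumption is coNP-hard.*

**Proof:** Let $z\ge2$ be the largest size of a minimal blocking set. The operator $\Diamond^d$ computes a monotone function of the $q^d$ descendants at depth $d$. A minimal blocking set for it consists of a minimal blocking set for $\Diamond^{d-1}$ below each member of a minimal blocking set for $F$. So the largest has size $z^d$.

We reduce from the hitting set problem. Its input is a non-empty family of sets $I_1,\dots,I_s\subseteq I$ and a bound $b$ with $1\le b\le|I|$. The question is whether some set of at most $b$ elements meets every $I_i$. Adding a new singleton set and raising $b$ by one preserves the answer. We may therefore assume that $b=z^d$, with $d$ logarithmic in the input size. With a concept name $Z_a$ for each $a\in I$, put

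$$C=\mathsf{SHAPE}_d\ \sqcap\ \bigsqcap_i\Diamond^d\bigsqcap_{a\notin I_i}Z_a,\qquad D=\Diamond^d\bigsqcap_{a\in I}Z_a .$$

Given a hitting set of at most $b$ elements, map a minimal blocking set of size $b$ onto it by a function $\lambda$. At each member $y$ of the blocking set, make $Z_{\lambda(y)}$ false. Make everything else true. Then $D$ fails. For each $i$, the conjunction $\bigsqcap_{a\notin I_i}Z_a$ fails only on a proper subset of the minimal blocking set. So $C$ holds.

Conversely, take an object in $C$ but not in $D$. The descendants at which some $Z_a$ fails include a minimal blocking set. At each member $y$ of that set, choose $\lambda(y)$ such that $Z_{\lambda(y)}$ fails. For each $i$, monotonicity shows that $\bigsqcap_{a\notin I_i}Z_a$ holds at some such $y$, and then $\lambda(y)\in I_i$. So the values of $\lambda$ form a hitting set of size at most $b$. ∎

**Theorem 5** *If some $K\in\mathcal K$ is not guarded, then subsumption is coNP-hard.*

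**Proof:** By Lemmas 9 and 10, we may assume that every $F_{\mathbf n}$ is identically $0$ or is a conjunction of bits, possibly empty. By symmetry, if such a conjunction contains the bit for $X_i$ at one position of a group, then it contains that bit for the whole group.

Let $\varphi$ be the set of $a\in T^m$ for which $F_a$ is not identically $0$. Let $g_{i,\tau}$ be the set of $a\in\varphi$ for which group $\tau$ is non-empty and $F_a$ requires $X_i$ on it. Both properties can be tested on assignments in which all positions of a group are alike. On such assignments, $K$ depends on $\mathbf n$ only through its truncation at $t$.

Therefore $K$ holds iff the profile is in $\varphi$ and, whenever it is in $g_{i,\tau}$, the argument $X_i$ holds throughout group $\tau$. This remains true with infinitely many fillers, since cutting the number of fillers of each Boolean type down to at most $t$ changes neither side.

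Since $K$ is not guarded, there is an $i$ for which $\Theta=\{\tau:g_{i,\tau}\ne\emptyset\}$ has two distinct members $\tau_1$ and $\tau_2$. Take a new role $S$. Let $WX$ be $K$ with $\forall S{:}X$ in the $i$th place and $\top$ elsewhere. *Route* $0$ is the role word $S$, and route $j>0$ is $R_jS$. Write $\langle\tau\rangle X$ for the value restriction along route $\tau$. Then $WX$ says that $\varphi$ holds, and that $\langle\tau\rangle X$ holds for each $\tau$ for which $g_{i,\tau}$ does.

Take a 3CNF formula on $x_1,\dots,x_n$ in which no clause repeats a variable. For a clause $c$, define $O_{c,l}X$ to be

- $\langle\tau_1\rangle X$, if $x_l$ occurs negatively in $c$;
- $\bigsqcap_{\tau\in\Theta\setminus\{\tau_1\}}\langle\tau\rangle X$, if $x_l$ occurs positively;
- $WX$, otherwise.

With a concept name $Z$, put

$$C=W^n\top\ \sqcap\ \bigsqcap_c O_{c,1}\cdots O_{c,n}Z,\qquad D=W^nZ .$$

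Let $d_0$ be in $C$ but not in $D$. Because of $W^n\top$, the failure of $D$ is never due to $\varphi$. So there is a sequence $d_0,\dots,d_n$, with $d_n\notin Z$, in which each step follows a route whose guard is true. Make $x_l$ true iff the $l$th route is $\tau_1$. The conjunct for a false clause would force $d_n\in Z$, so the formula is satisfied.

Conversely, take a satisfying assignment. Build an infinite tree in which every object has one $S$-filler and a profile in $\varphi$. Include a sequence $d_0,\dots,d_n$ from the root whose $l$th step follows $\tau_1$ if $x_l$ is true and $\tau_2$ otherwise, choosing the profile of $d_{l-1}$ in the corresponding guard. Make $Z$ false only at $d_n$.

Then $d_0$ is in $W^n\top$ and is not in $D$. The conjunct for $c$ could fail only through a sequence of routes that leads to $d_n$ and falsifies $c$. In a tree, the chosen sequence is the only one leading to $d_n$, and it satisfies $c$. So $d_0\in C$, and the formula is satisfiable iff $C\not\sqsubseteq D$. ∎
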